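# Sharp Generalization Bounds from Per-instance Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang showed that moments of the per-instance differential privacy (pDP) loss bound the expected generalization gap. We determine how far this can be improved. For every $k\ge1$ we find, up to constants depending on $k$, the smallest $k$th moment of pDP at which an algorithm can overfit by $t$ with probability $\beta$. For pure pDP with second moment $\tau^2$ and $t\gg\tau$, the worst failure probability has order $\tau^2/(nt^4)$, a factor $nt^2$ below the Chebyshev rate. Examples show that this gain disappears for the first moment, and also when $\delta$ is not extremely small. We then consider the losses on the observed data set. Their average along one path of about $\sqrt n$ deletions certifies generalization with high probability, for every algorithm. A further example shows that this depth is necessary, and that zero pDP loss for all targets does not rule out overfitting. A case study treats posterior sampling in linear regression with no assumption on the design.

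## 1 Introduction

Differential privacy (DP) protects against overfitting. An $\epsilon$-DP algorithm has generalization gap $O(\epsilon+\sqrt{\log(1/\beta)/n})$ with probability $1-\beta$, for any bounded loss. Here $\epsilon$ is a maximum over all data sets and individuals, so it can be infinite for an algorithm that leaks very little in typical use.

Per-instance DP (Wang, 2019) replaces the maximum by a function $\epsilon(Z,z)$ of the data set and the target. Wang summarizes this function by its moments, taken either over the population or over the records of a data set. His Proposition 9 bounds the expected gap by exponential moments of $\epsilon(Z,z)$. This leaves open the following question.

> *How much of the high-probability guarantee of DP survives when only moments of the privacy loss are controlled?*

We give three answers.

1. **Population moments.** Theorem 2 gives the optimal relation between the $k$th moment, the sample size, $\delta$, the gap and the confidence. For pure pDP, any moment of order above one forces the gap to concentrate below a multiple of the *mean* loss. Three examples match the bound.
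2. **The mean over a data set.** Theorem 7 turns the average loss of the participants into a high-probability bound with leading constant one. It applies to every algorithm and can be evaluated on the realized data and output.
3. **The limit of local guarantees.** Theorem 9 gives an algorithm that overfits by $t$ while all pDP losses within distance $r$ of the data vanish. This happens with probability $e^{-O(rt)}$, so Theorem 7 inspects the data to the right depth.

These results concern generalization. They do not say that an algorithm with small moments protects each individual.

### 1.1 Symbols and notations

Data sets are finite multisets. We write $[Z,z]$ for $Z$ with $z$ added and $Z_{-i}$ for $Z$ with $z_i$ removed. The symbol $\mathcal A(Z)$ denotes the output law of an algorithm. Spaces are standard Borel and maps are measurable.

Given $\delta\ge0$, the pDP loss $\epsilon(Z,z)$ is the least $\epsilon\ge0$ such that, for all events $S$,
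$$\mathcal A(Z)(S)\le e^\epsilon\mathcal A([Z,z])(S)+\delta,\qquad \mathcal A([Z,z])(S)\le e^\epsilon\mathcal A(Z)(S)+\delta .$$
The case $\delta=0$ is *pure* pDP. For $(Z,z)\sim\mathcal D^{n-1}\times\mathcal D$, put $\tau_k=(\mathbb E\,\epsilon(Z,z)^k)^{1/k}$.

The loss function satisfies $0\le\ell\le1$. For $Z\sim\mathcal D^n$ and $\theta\sim\mathcal A(Z)$, let
$$L=\mathbb E_{z\sim\mathcal D}\,\ell(\theta,z),\qquad \hat L=\frac1n\sum_i\ell(\theta,z_i),\qquad G=L-\hat L .$$
Replacing $\ell$ by $1-\ell$ gives bounds on $-G$. Throughout, $\Lambda=\log(1/\beta)$. The constants $c,C$ are absolute, and $c_k,C_k$ depend only on $k$.

### 1.2 Related work

**Worst-case privacy.** High-probability generalization under DP is due to Dwork et al. (2015), Nissim and Stemmer (2015) and Bassily et al. (2016). We borrow from the first the idea of bounding moments by removing several records. From the other two we borrow the idea of applying an in-expectation bound to an auxiliary algorithm that favors overfitting outputs.

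**Average privacy and stability.** Wang, Lei and Fienberg (2016) and Feldman and Steinke (2018) bound the expected gap or the mutual information by averaged KL divergences. Yuan and Li (2023) bound the $k$th moment of the gap by the $k$th moment of a stability coefficient. With a single moment available, these routes pass through Markov's inequality and require $\tau_k\lesssim\beta^{1/k}t$. We show when this requirement can be relaxed, and by how much. Our proof also uses exchangeable pairs (Chatterjee, 2007) and the entropy method (Boucheron, Lugosi and Massart, 2013).

**Compression.** Tail bounds for algorithms determined by $K$ records are known for LP-type problems (Gärtner and Welzl, 2001), convex programs (Campi and Garatti, 2008) and stable compression schemes (Bousquet et al., 2020). At constant training loss, the stable compression bound of Hanneke and Kontorovich (2021) has order $\sqrt{(K+\Lambda)/n}$. Corollary 8 gives $K/n+2\sqrt{\Lambda/n}$ under a weaker assumption.

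**Data-dependent privacy.** Redberg and Wang (2021) introduced the ex-post pDP loss used in Section 3. Propose-test-release (Dwork and Lei, 2009) and local-deletion DP (Ghazi et al., 2023) test a worst-case condition over a neighborhood of the data. Our certificate uses an average over records along a single path.

## 2 Moments of pDP over the population

### 2.1 The optimal trade-off

**Definition 1 (Overfitting threshold).** Let $\tau_k^*(n,t,\beta,\delta)$ be the infimum of $\tau_k$ over all algorithms, distributions and loss functions with $\mathbb P(G>t)>\beta$.

Thus $\tau_k<\tau_k^*$ guarantees a gap of at most $t$ with confidence $1-\beta$, and no larger threshold does. For a sufficiently large constant $B_k$, we work in the range
$$e^{-\sqrt n}\le\beta\le\tfrac14,\qquad B_k\sqrt{\Lambda/n}\le t\le\tfrac1{16},\qquad 0\le\delta\le(\beta/n)^4. \tag{1}$$
The lower limit on $t$ is the order of the sampling error of a fixed hypothesis. Define
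$$\Gamma=\min\{nt^2,\ \log(1/\delta)\},\qquad D=\max\{n^{1/k},\ \sqrt{n/\Lambda}\}.$$

**Theorem 2.** For every $k\ge1$, throughout the range (1) and up to constants depending only on $k$,
$$\tau_k^*\ \asymp\ \min\Big\{t,\ \ \beta^{1/k}\max\Big(t,\frac{\Gamma}{D}\Big)\Big\}.$$

The table lists some special cases.

| Assumption | Order of the threshold |
|---|---|
| DP (threshold for $\epsilon$) | $t$ |
| pure pDP, $k=2$ | $\min\{t,\ \sqrt{n\beta}\,t^2\}$ |
| pure pDP, $1<k<2$ | $\min\{t,\ \beta^{1/k}\max(t,\ n^{1-1/k}t^2)\}$ |
| $k=1$ | $\beta t$ |
| any $k$, with $\log(1/\delta)\le tD$ | $\beta^{1/k}t$ |

Fix $t$ and $\beta$ and let $n$ grow. A pure pDP moment of any order $k>1$ then becomes as good as DP. The first moment never improves on Markov's inequality. Neither does any fixed moment when $\delta$ is polynomially small, although such a $\delta$ is harmless under DP.

Since $\tau_1\le\tau_k$, the theorem follows from the next two propositions. All proofs are in the appendix.

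**Proposition 3 (Generalization).** In the range (1), $\mathbb P(G>t)\le\beta$ under either of these conditions:

- (a) $\tau_k\le c\,\beta^{1/k}t$;
- (b) $\tau_1\le t/64$ and $\tau_k\le c_k\beta^{1/k}\Gamma/D$.

**Proposition 4 (Examples).** In the range (1), there are three examples with $\mathbb P(G>t)>\beta$ in which $\tau_k$ is at most, respectively,
$$Ct,\qquad C\beta^{1/k}\big(t+\Gamma n^{-1/k}\big),\qquad C\beta^{1/k}\big(t+\Gamma\sqrt{\Lambda/n}\big).$$

### 2.2 Why Markov's inequality can be beaten

To attain the Markov rate, an algorithm must overfit on a $\beta$ fraction of data sets and behave well on the others. Between these regions, the log-probability of overfitting outputs must rise by about $\Gamma$. The rise is charged to the pDP losses along the boundary.

The second example charges the whole rise to one rare record. The third spreads it over $\sqrt{n/\Lambda}$ steps of a vote among all records. Theorem 2 says that no other arrangement is substantially cheaper.

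Solving condition (b) for $t$ shows that the higher moments enter only through a term that vanishes with $n$ when $k>1$.

**Corollary 5.** Let $\delta=0$ and $e^{-\sqrt n}\le\beta\le1/4$. With probability at least $1-\beta$,
$$G\le C_k\Big(\tau_1+\sqrt{\Lambda/n}+\sqrt{\tau_k\beta^{-1/k}D/n}\Big).$$
For $k=2$ the last term is $\sqrt{\tau_2}\,(n\beta)^{-1/4}$.

## 3 The pDP of a data set

### 3.1 A generalization certificate

Let $p(\theta\mid Z)$ be the output density. We only use ratios among subsets of one data set, so the sum of their output laws can serve as the reference measure.

**Definition 6 (Total exposure).** Put
$$w_i(Z,\theta)=\min\Big\{1,\frac{p(\theta\mid Z_{-i})}{p(\theta\mid Z)}\Big\},\qquad K(Z,\theta)=\sum_i(1-w_i).$$

For pure pDP losses, $K\le\sum_i\min\{1,\epsilon(Z_{-i},z_i)\}$ almost surely. So $K/n$ is at most the mean pDP loss of the data set. For a deterministic algorithm, $K$ counts the records whose removal changes the output.

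After drawing $\theta\sim\mathcal A(Z)$, keep $\theta$ fixed and form a *deletion path* $Z=Z^{(0)},Z^{(1)},\dots$. At step $s$, delete record $i$ of $Z^{(s)}$ with probability proportional to
$$(1-\ell(\theta,z_i))\,w_i(Z^{(s)},\theta),$$
and stop if all these numbers vanish. Let $K_r^*$ be the largest value of $K(Z^{(s)},\theta)$ met at steps $s<r$.

**Theorem 7.** Fix any algorithm, distribution and loss function, and an integer $1\le r\le n$. With probability at least $1-\beta$ over the data, the output and the path,
$$L\le\frac{n\hat L+K_r^*}{n-r+1}+\frac\Lambda r
\qquad\text{and}\qquad
G\le\frac{K_r^*+r-1}{n}+\frac\Lambda r. \tag{2}$$
The same holds if smaller nonnegative weights replace the $w_i$, both in the path and in $K$.

The certificate needs at most $nr$ likelihood ratios and no knowledge of $\mathcal D$. The choices $r=\lceil\sqrt{n\Lambda}\rceil$ and $r=\lceil n/2\rceil$ give the following.

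**Corollary 8.** Suppose $K\le K_0$ almost surely on every data set of size at most $n$. Each of these statements holds with probability at least $1-\beta$:

- $G\le K_0/n+2\sqrt{\Lambda/n}$;
- if $\hat L=0$, then $L\le2(K_0+\Lambda)/n$.

The high-probability guarantee of DP therefore survives when the maximum over participants is replaced by their mean, even if some participants lose all privacy.

The coefficient of $K_0/n$ in the first bound cannot be lowered. Publish the $K_0$ smallest records of a uniform sample from $[0,1]$, and let the loss be zero on published points and one elsewhere. Then $K\le K_0$ and $G=K_0/n$.

### 3.2 The depth cannot be reduced

Wang (2019, Section 4.1) suggests that, once the data are collected, a pDP bound for all targets is as good as DP. This holds against an adversary who knows all the other records. It fails for generalization.

**Theorem 9.** Let $n^{-1/2}\le t\le1/16$. There are a deterministic algorithm, a distribution and a binary loss such that, for each integer $1\le r\le2nt$, the following hold together with probability at least $e^{-Crt}$:

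- $G>t$;
- no sequence of at most $r$ insertions and deletions changes the output.

Take $r=1$ and $t=1/\log n$. With probability tending to one, every possible target has zero pDP loss, and yet the gap exceeds $1/\log n$. A $0$-DP algorithm has a gap of order at most $n^{-1/2}$.

For $1\le\Lambda\le r\le c\sqrt{n\Lambda}$, take $t$ to be a small multiple of $\Lambda/r$. Then $K_r^*=0$ and $G>t$ with probability above $\beta$. The term $\Lambda/r$ in (2) is thus necessary, even for a bound that uses all pDP losses within distance $r$. Reaching the sampling error $\sqrt{\Lambda/n}$ requires depth of order $\sqrt{n\Lambda}$.

## 4 Case study: linear regression

Let $z=(x,y)\in\mathbb R^d\times\mathbb R$ and $Q_Z(\theta)=\|\mathbf y-X\theta\|^2+\lambda\|\theta\|^2$, with $\lambda>0$. The one-posterior-sample (OPS) estimator draws $\theta$ with density proportional to $\exp(-\gamma Q_Z(\theta)/2)$. On this unbounded domain it has no nontrivial DP guarantee. Wang's bound on its average pDP assumes a linear Gaussian model and bounded covariates. Theorem 7 needs neither.

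**Proposition 10.** Fix $\sigma>0$ and $\beta\le1/4$. For OPS, every distribution and every loss function with values in $[0,1]$,
$$G\le58\Big(\sigma\sqrt{\frac\gamma n}\,\big(\sqrt d+\Lambda\big)+\frac dn+\sqrt{\frac\Lambda n}\Big),$$
except with probability $3\beta+\mathbb P(\min_\theta Q_Z(\theta)>n\sigma^2)$.

The bound does not involve the condition number or the norms of the covariates, and it does not deteriorate as $\lambda\to0$. The loss function is arbitrary. For example, it may be a membership test designed against OPS, in which case $|G|$ is the advantage of that test.

## 5 Concluding discussion

The generalization implied by pDP depends on where the average is taken. Population moments give polynomial tails, which Theorem 2 identifies. A bound on the mean loss of every data set gives the exponential tails of DP. A bound at the observed data set alone allows a gap far above the sampling error, and Theorems 7 and 9 determine how much further one must look.

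We have not optimized the dependence on $k$, and Theorem 2 does not cover $\delta>(\beta/n)^4$. It would also be useful to have its analogue for per-instance Rényi DP.

## A Proofs of technical results

Let $Z^i$ be $Z$ with $z_i$ replaced by an independent copy $z_i'$. Write $\bar\ell(\theta,z)=L(\theta)-\ell(\theta,z)$. Then $G=\frac1n\sum_j\bar\ell(\theta,z_j)$, and we put $G_i=\frac1n\sum_{j\ne i}\bar\ell(\theta,z_j)$.

### Proof of Proposition 3

Set $\xi_i=\epsilon(Z_{-i},z_i)+\epsilon(Z_{-i},z_i')$, so that $\mathbb E\xi_i=2\tau_1$ and $\|\xi_i\|_k\le2\tau_k$. Apply the definition of pDP twice and integrate over level sets. For every $f$ with values in $[0,1]$, this gives
$$\int f\,d\mathcal A(Z^i)\ge e^{-\xi_i}\int f\,d\mathcal A(Z)-2\delta. \tag{3}$$
The same holds with $Z$ and $Z^i$ exchanged.

**Condition (a).** Suppose $\mathbb P(G>t)>\beta$. Put $a=2\Lambda/t\le n$ and $\phi(x)=e^{a\min(x-t,0)}$. Then $m:=\mathbb E\phi(G)>\beta$. Since $|G-G_i|\le1/n$,
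$$\phi(G_i)\le e\,\phi(G),\qquad|\phi(G)-\phi(G_i)|\le(2a/n)\phi(G).$$

Apply (3) to $\phi(G_i)$ times the indicator of the positive set of $\mathcal A(Z)-\mathcal A(Z^i)$. Together with Lemma 11, this yields
$$\mathbb E[\bar\ell(\theta,z_i)\phi(G_i)]\le\mathbb E[\xi_i\phi(G_i)]+2\delta\le2e\,\tau_k\,m^{1-1/k}+2\delta,$$
where the last step is Hölder's inequality. Averaging over $i$,
$$\mathbb E[G\phi(G)]\le m\Big(\frac{4\Lambda}{nt}+2e\,\tau_k\beta^{-1/k}+\frac{2\delta}\beta\Big).$$

On the other hand, $(t/2-x)\phi(x)\le e^{-at/2}/(ea)\le\beta t/4$ for every $x$. Hence $\mathbb E[G\phi(G)]\ge mt/4$. By (1), the first and last terms in the bracket are each at most $t/16$. So $\tau_k\ge\beta^{1/k}t/(16e)$, which contradicts (a) for small $c$.

**Condition (b).** Put
$$h=\min\{nt^2/64,\ \tfrac12\log(1/\delta)\},\qquad\kappa=\frac h{nt}.$$
For large $B_k$, the range (1) gives
$$h\ge\max\{\Gamma/64,\ 2\Lambda+12\},\qquad 2\delta e^h\le2\sqrt\delta\le\kappa\le t/64.$$

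Add an output $\star$ with identically zero loss, so that its gap is zero. For $0\le b\le h$, let $\nu_{b,Z}$ have mass one at $\star$ and density $e^{b\min(G/t,1)}$ with respect to $\mathcal A(Z)$ elsewhere. Let $W_b(Z)\ge1$ be its total mass. Define $F_b=\log W_b$ and the algorithm $\mathcal B_b(Z)=\nu_{b,Z}/W_b(Z)$.

Replacing one record changes the exponent by at most $\kappa$, and the density is at most $e^h$. So (3) gives, for all $S$,
$$\nu_{b,Z^i}(S)\ge e^{-\xi_i-\kappa}\,\nu_{b,Z}(S)-\kappa, \tag{4}$$
and symmetrically. Two consequences follow:
$$|F_b(Z)-F_b(Z^i)|\le\xi_i+2\kappa,\qquad \mathrm{TV}(\mathcal B_b(Z),\mathcal B_b(Z^i))\le\xi_i+2\kappa. \tag{5}$$
For the first, take $S$ to be the whole space and use $W_b\ge1$. For the second, assume by symmetry that $W_b(Z)\ge W_b(Z^i)$ and divide (4) by $W_b(Z)$.

By (5) and Lemma 11 with $\phi=1$, the expected gap of $\mathcal B_b$ is at most $2\tau_1+2\kappa\le t/16$. Moreover,
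$$\frac{\partial F_b}{\partial b}=\int\min(G/t,1)\,d\mathcal B_b(Z)\le\frac1t\int G\,d\mathcal B_b(Z).$$
Integrating from $F_0=\log2$ gives $\mathbb EF_h\le\log2+h/16\le h/8$. As $F_h\ge0$, we get $\mathbb P(F_h>h/4)\le1/2$.

Lemma 12 and (5) now show that, except with probability $\beta/2$,
$$F_h\le\frac h4+C_k\Big(\frac ht\sqrt{\frac\Lambda n}+\tau_k\beta^{-1/k}D\Big)\le\frac h2.$$
The last step holds for large $B_k$ and small $c_k$. Finally, $\mathbb P(G>t\mid Z)\le e^{F_h(Z)-h}$. Therefore $\mathbb P(G>t)\le\beta/2+e^{-h/2}\le\beta$. ∎

### Proof of Corollary 5

Let $t$ be a large multiple, depending on $k$, of the sum in the corollary. If $t\le1/16$, then (1) and (b) hold with $\Gamma=nt^2$. Otherwise $G\le1\le16t$. ∎

### Proof of Proposition 4

**The first example.** We select among noise features with the exponential mechanism (McSherry and Talwar, 2007). Iterating Lemma 13 from the median shows that a sum of $n$ random signs is at least $4nt$ with probability at least $e^{-C_0nt^2}$, for an absolute $C_0$. Let $M=\lceil3e^{C_0nt^2}\rceil\le e^{(C_0+2)nt^2}$.

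Records are uniform on $\{\pm1\}^M$. For $\theta\in[M]$, put $\ell(\theta,z)=(1-z_\theta)/2$ and $S_\theta=\sum_iz_{i\theta}$. Then $G=S_\theta/(2n)$.

Let $\epsilon_0=(C_0+5)t$, and let $\mathcal E(Z)$ choose $\theta$ with probability proportional to $e^{\epsilon_0S_\theta/2}$. This algorithm is $\epsilon_0$-DP. With probability at least $1-e^{-3}$, some score reaches $4nt$. In that case a score of at most $2nt$ is chosen with probability at most $Me^{-\epsilon_0nt}\le e^{-3}$. So $\mathbb P(G>t)\ge0.9$ and $\tau_k\le\epsilon_0$.

**A common construction.** Give each record an independent binary flag. Let $g(Z)\in[0,1]$ be a nondecreasing function of the number of flagged records. Define
$$J=\min\{\log(M/\beta),\ \log(1/\delta)\}\le C\Gamma,\qquad\omega(Z)=\tfrac12e^{-J(1-g(Z))},$$
$$\mathcal A(Z)=\omega(Z)\,\mathcal E(Z)+(1-\omega(Z))\,\mathrm{Unif}[M].$$
If $\mathbb P(g=1)\ge3\beta$ at sample size $n$, then $\mathbb P(G>t)\ge3\beta\cdot\frac12\cdot0.9>\beta$.

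Write $g=g(Z)$ and $g'=g([Z,z])$, where now $|Z|=n-1$. Since $\omega\le1/2$, the change in $\log(1-\omega)$ is no larger than the change in $\log\omega$. Hence $\epsilon(Z,z)\le\epsilon_0+J(g'-g)$.

When $g'=0$ the loss is much smaller. If $J=\log(1/\delta)$, then $\omega\le\delta$ and $\epsilon(Z,z)=0$. Otherwise $\omega=\beta/(2M)$. Each output probability is then at least $1/(2M)$ and changes by at most $\omega\epsilon_0$, so $\epsilon(Z,z)\le\epsilon_0\beta$. Altogether,
$$\tau_k\le\epsilon_0\beta+\epsilon_0\,\mathbb P(g'>0)^{1/k}+J\,\|g'-g\|_k. \tag{6}$$

**The second example.** Let $g$ indicate that some record is flagged. Choose the flag probability so that $\mathbb P(g'=1)=3\beta$. Then $g'\ne g$ only if $z$ is the unique flagged record, which by symmetry has probability at most $3\beta/n$. Now (6) gives the second bound.

**The third example.** Let the flags be fair coins and let $V$ count the flagged records. Let $v$ be the largest integer with $\mathbb P(V\ge v)\ge3\beta$ at sample size $n$. Put $\rho=\sqrt{\Lambda/n}$ and $w=\lceil1/\rho\rceil$, and take
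$$g=\min\{1,\ (V-v+w)_+/w\}.$$
Hoeffding's inequality gives $v\le n/2+n\rho$. By Lemma 13,
$$\mathbb P(g'>0)\le e^{C\rho w}\,\mathbb P(V\ge v+1)\le C'\beta .$$
Also $0\le g'-g\le\rho\,\mathbf 1\{g'>0\}$. Now (6) gives the third bound. ∎

### Proof of Theorem 7

Write $u_i=1-\ell(\theta,z_i)$. Let $R_s=\sum_iu_iw_i(Z^{(s)},\theta)$, with the sum over the records of $Z^{(s)}$. Put
$$\Pi=\prod_{s<r}\frac{R_s}{n-s},$$
with $\Pi=0$ if the path stops early. Write $(n)_r=n(n-1)\cdots(n-r+1)$.

Condition on $(Z,\theta)$ and sum over the ordered $r$-tuples $I$ of deleted indices. The factors $R_s$ cancel the normalizing constants of the path. The weights are bounded by likelihood ratios, which telescope. Thus
$$\mathbb E[\Pi\mid Z,\theta]\le\frac1{(n)_r}\sum_I\frac{p(\theta\mid Z_{-I})}{p(\theta\mid Z)}\prod_{i\in I}u_i .$$

When $\theta\sim\mathcal A(Z_{-I})$, the records in $I$ are independent of $\theta$. So for every $\psi\ge0$,
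$$\mathbb E[\Pi\,\psi(\theta)]\le\mathbb E_{Z'\sim\mathcal D^{n-r}}\,\mathbb E_{\theta\sim\mathcal A(Z')}\big[(1-L(\theta))^r\psi(\theta)\big].$$
Take $\psi=((1-L)^r+\eta)^{-1}$, apply Markov's inequality and let $\eta\downarrow0$. With probability at least $1-\beta$, we get $(1-L)^r\ge\beta\,\Pi$.

Since $u_iw_i\ge1-\ell(\theta,z_i)-(1-w_i)$, we have $R_s\ge n-s-n\hat L-K_r^*$. Let $x=(n\hat L+K_r^*)/(n-r+1)$. If $x\ge1$, the first claim is trivial. Otherwise the path does not stop, and every factor of $\Pi$ is at least $1-x$. Hence
$$1-L\ge\beta^{1/r}(1-x)\ge1-x-\Lambda/r .$$
The second claim follows from $\min(1,x)\le(n\hat L+K_r^*+r-1)/n$. The argument used only $0\le w_i\le\min\{1,p(\theta\mid Z_{-i})/p(\theta\mid Z)\}$, so it covers smaller weights. ∎

### Proof of Theorem 9

We select by priority, as in the random partitions of Calinescu, Karloff and Rabani (2001). Records are infinite sequences of independent signs, and $\ell$ and $S_\theta$ are as in the proof of Proposition 4. The algorithm returns the least $\theta$ with $S_\theta\ge2nt$, or $1$ if there is none.

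Let $\theta^*$ be the least index with $S_\theta\ge2nt-r$. It exists almost surely. An insertion or deletion changes each score by one. So if $S_{\theta^*}>2nt+r$, the algorithm returns $\theta^*$ on every data set within distance $r$, and $G>t$.

For $V\sim\mathrm{Bin}(n,1/2)$, this event has probability
$$\frac{\mathbb P(V>n/2+nt+r/2)}{\mathbb P(V\ge n/2+nt-r/2)} .$$
At most $r+1$ applications of Lemma 13 with $\rho=t$ bound this below by $e^{-Crt}$. ∎

### Proof of Proposition 10

Let $\alpha=\sigma\sqrt{\gamma/n}$ and $t=\alpha(\sqrt d+\Lambda)+d/n+\sqrt{\Lambda/n}$. We may assume $t\le1/56$. Work on the event $\min Q_Z\le n\sigma^2$, a bound that deletions preserve.

For the current data set, let $\hat\theta$ minimize $Q$ and let $H=X^TX+\lambda I$. Define
$$\mu_i=x_i^TH^{-1}x_i,\quad e_i=y_i-x_i^T\hat\theta,\quad v_i=x_i^T(\theta-\hat\theta),\quad a_i=\sqrt{\gamma\mu_i}\,|e_i|,\quad\Delta=\sqrt\gamma\,\|\theta-\hat\theta\|_H .$$
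Deleting record $i$ multiplies $\det H$ by $1-\mu_i$ and lowers $\min Q$ by $e_i^2/(1-\mu_i)$. As in Wang's analysis of OPS, it follows that
$$\log\frac{p(\theta\mid Z)}{p(\theta\mid Z_{-i})}=-\tfrac12\log(1-\mu_i)+\frac{a_i^2}{2(1-\mu_i)}+\gamma e_iv_i-\frac\gamma2v_i^2 .$$

Lower $w_i$ to zero when $\mu_i>1/2$ or $a_i>1$. In all cases, $1-w_i\le2\mu_i+a_i+\gamma|e_iv_i|$. We have $\sum\mu_i\le d$, $\sum e_i^2\le n\sigma^2$ and $\gamma\sum v_i^2\le\Delta^2$. By Cauchy–Schwarz,
$$\sum_ia_i\le n\alpha\sqrt d\le nt,\qquad K\le2d+n\alpha(\sqrt d+\Delta).$$
Deleting record $i$ decreases $H$ and moves $\hat\theta$ by $|e_i|\sqrt{\mu_i/(1-\mu_i)}$ in the new norm. So a permitted deletion increases $\Delta$ by at most $\sqrt2\,a_i$.

Run the deletion path for the loss $\ell/2$, with $r=\lceil\Lambda/t\rceil\le2\Lambda/t\le2nt$. Initially $\Delta^2\sim\chi^2_d$, so $\Delta\le\sqrt d+\sqrt{2\Lambda}$ except with probability $\beta$.

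While $\Delta\le\sqrt d+26\Lambda$, we have $K\le26nt$ and $R_s\ge(n-s-K)/2\ge n/4$. The value $a_i\in[0,1]$ of the next deleted record then has conditional mean at most $4t$. Hence $e^{a_i}$ has conditional mean at most $e^{8t}$.

Sum these values until step $r$ or until $\Delta$ first crosses $\sqrt d+26\Lambda$. By Markov's inequality, the sum is at most $8rt+\Lambda\le17\Lambda$, except with probability $\beta$. Since $18\sqrt2<26$, the crossing then never occurs, and $K_r^*\le26nt$. Outside one more event of probability $\beta$, (2) gives $G/2\le29t$. ∎

## B Technical lemmas

**Lemma 11.** For any algorithm $\mathcal B$, any bounded $\phi\ge0$ and $\theta\sim\mathcal B(Z)$,
$$\mathbb E[\bar\ell(\theta,z_i)\phi(G_i)]\le\mathbb E\int\phi(G_i)\,d\big(\mathcal B(Z)-\mathcal B(Z^i)\big)_+ .$$

*Proof.* The left side equals $\mathbb E\int\psi\,d\mathcal B(Z)$, where $\psi=(\ell(\theta,z_i')-\ell(\theta,z_i))\phi(G_i)$. Exchanging $z_i$ and $z_i'$ negates $\psi$ and fixes $G_i$ as a function of $\theta$. So the left side equals
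$$\tfrac12\,\mathbb E\int\psi\,d(\mathcal B(Z)-\mathcal B(Z^i))\le\tfrac12\,\mathbb E\int\phi(G_i)\,d|\mathcal B(Z)-\mathcal B(Z^i)| .$$
By the same exchange, the positive and negative parts contribute equally. ∎

**Lemma 12.** Let $\kappa>0$ and $1\le\Lambda\le\sqrt n$. Suppose $|F(Z)-F(Z^i)|\le\kappa+\xi_i$, where $\xi_i\ge0$ and $\|\xi_i\|_k\le\tau$ for every $i$. If $\mathbb P(F>x_0)\le1/2$, then
$$\mathbb P\Big(F>x_0+C_k\big(\kappa\sqrt{n\Lambda}+\tau\beta^{-1/k}D\big)\Big)\le\beta/2 .$$

*Proof.* Let $m=\lceil\log_2(1/\beta)\rceil$, so that $\Lambda\le m\le3\Lambda$. For $1\le j\le m$, put $\mu=2^{-j}$ and
$$J_j=R\Big(\kappa\sqrt{n/j}+\tau\mu^{-1/k}\max\{n^{1/k},\sqrt{n/j}\}\Big),$$
where $R\ge2$ will depend only on $k$. We claim that $\mathbb P(F>x)\le\mu$ implies $\mathbb P(F>x+J_j)\le\mu/2$. The lemma follows by applying the claim for $j=1,\dots,m$, because $\sum_jJ_j\le C_k(\kappa\sqrt{n\Lambda}+\tau\beta^{-1/k}D)$.

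Suppose the claim fails, and write $J=J_j$. Put
$$q=\max(k,4),\qquad g=\min\{1,(F-x)_+/J\},\qquad f=g^q+\mu .$$

*Lower bound on the entropy.* We have $\mathrm{Ent}(f)=\mathbb E[f\log(f/\mathbb Ef)-f+\mathbb Ef]$, and the integrand is nonnegative. Also $\mathbb Ef\le2\mu$. On $\{g=1\}$, the ratio $y=f/\mathbb Ef$ is at least $(2^j+1)/2$, so the integrand is $f(\log y-1+1/y)\ge cj$. This event has probability above $\mu/2$. Hence $\mathrm{Ent}(f)\ge c\mu j/2$.

*Upper bound on the entropy.* Entropy tensorizes: $\mathrm{Ent}(f)\le\sum_i\mathbb E\,\mathrm{Ent}_i(f)$, where $\mathrm{Ent}_i$ acts on $z_i$ alone (Boucheron, Lugosi and Massart, 2013, Theorem 4.10). Jensen's inequality gives $\mathrm{Ent}_i(f)\le\mathrm{Cov}_i(f,\log f)$. Using a superscript $i$ for evaluation at $Z^i$, we get
$$\mathrm{Ent}(f)\le\sum_i\mathbb E\big[(f-f^i)_+\log(f/f^i)\big].$$

Let $d_i=(g-g^i)_+$. If $0<d_i\le g/2$, then $f-f^i\le qg^{q-1}d_i$ and $\log(f/f^i)\le2qd_i/g$. If $d_i>g/2$, then $f-f^i\le(2d_i)^q$ and $\log(f/f^i)\le2j$. Combining the two entropy bounds,
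$$\mu j\le C_k\sum_i\mathbb E[d_i^2+j\,d_i^q]. \tag{7}$$

Now $d_i\le\mathbf 1\{F>x\}(\kappa/J+\zeta_i)$, where $\zeta_i=\min(1,\xi_i/J)$. The four resulting contributions are bounded as follows.

- $n\mu(\kappa/J)^2\le\mu j/R^2$.
- $nj\mu(\kappa/J)^q\le\mu j^3/(nR^4)\le9\mu j/R^4$, since $q\ge4$ and $j\le3\sqrt n$.
- $nj\,\mathbb E\zeta_i^q\le nj(\tau/J)^k\le\mu j/R^k$, since $q\ge k$.
- For $k\le2$, $n\,\mathbb E[\mathbf 1\{F>x\}\zeta_i^2]\le n(\tau/J)^k\le\mu/R^k$. For $k>2$, Hölder's inequality bounds the same quantity by $n\mu^{1-2/k}\tau^2/J^2\le\mu j/R^2$.

The right side of (7) is therefore at most $C_k\mu j/R$, with $C_k$ independent of $R$. This is a contradiction for large $R$. ∎

**Lemma 13.** Let $V\sim\mathrm{Bin}(n,1/2)$ and $n^{-1/2}\le\rho\le1/16$. For every integer $j\le n/2+2n\rho$,
$$\mathbb P(V\ge j)\le e^{C\rho}\,\mathbb P(V\ge j+1).$$

*Proof.* We may assume $j\ge0$. Let $b(i)=\mathbb P(V=i)$ and $w=\lfloor1/\rho\rfloor\le n\rho$. For $j\le i<j+w$,
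$$\frac{b(i)}{b(i+1)}=\frac{i+1}{n-i}\le\frac{1+6\rho}{1-6\rho}\le e^{20\rho}.$$
So $b(j)\le e^{20}b(j+i)$ for $1\le i\le w$. Averaging over $i$ gives $b(j)\le2e^{20}\rho\,\mathbb P(V\ge j+1)$, which proves the claim. ∎
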